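\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal G}
\newcommand{\tG}{\widetilde\Gamma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\title{Convergence of the extended finite element method for crack growth
along an unknown path under a nearly opening initial load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the step-by-step algorithm by which the extended finite element method (XFEM) predicts crack paths in plane isotropic elasticity. The displacement is computed on a fixed mesh of size $h$, the stress intensity factors are extracted by an interaction integral of radius $\rho$, and a segment of length $\tau$ is added in the direction of maximum hoop stress. We treat a polygonal body with traction boundary conditions and a straight edge crack whose initial loading is sufficiently close to the opening mode. The computed cracks converge to the path given by the principle of local symmetry on every interval on which this path is regular, and such an interval exists. For fixed $\nu\in(0,1)$ and $\rho\ge h^\nu$, the error in position is $O((\tau+\rho)^\nu+h^\nu/\rho)$. If the initial loading is pure opening, the error in the tangent angle is $O(\tau+\rho+h^\nu/\rho)$. No relation between $\tau$ and $h$ is required.
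\end{abstract}

\section{Introduction}

We study the growth of a crack whose path is not known in advance: find arcs $\Gamma_s=\Gamma_0\cup z([0,s])$, where $z(s)=\int_0^se^{i\vartheta(t)}dt$, such that
\begin{equation}\label{pls}
K_2(\Gamma_s)=0,\qquad K_1(\Gamma_s)>0,\qquad 0<s\le T.
\end{equation}
Here $K_1$ and $K_2$ are the opening and sliding stress intensity factors, at the tip $z(s)$, of the displacement $y$ determined by
\begin{equation}\label{lame}
\left\{\begin{array}{rll}
-\dv\sigma(y)&=f&\text{in }\Omega\setminus\Gamma_s,\\
\sigma(y)n&=g&\text{on }\partial\Omega,\\
\sigma(y)n&=0&\text{on both faces of }\Gamma_s,
\end{array}\right.
\end{equation}
with $\sigma(y)=\lambda(\dv y)I+\mu(\nabla y+\nabla y^T)$ and constants $\mu>0$, $\lambda>-\mu$. The body $\Omega\subset\mathbb R^2\cong\mathbb C$ is a bounded Lipschitz polygon. The initial crack $\Gamma_0=[-l_0,0]$ lies in $\Omega$, except for its left end, which is an interior point of a side. The force $f\in L^2(\Omega)^2$ is supported in a fixed closed set $\Omega_f$ disjoint from $\Gamma_0$, the traction $g$ is of class $H^{1/2}$ on each side, and the load $(f,g)$ is in equilibrium. Condition \eqref{pls} is the principle of local symmetry \cite{GS}. Under proportional loading, Griffith's criterion only determines the load factor, so arc length plays the role of time.

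XFEM was introduced in \cite{BB,MDB} to compute such paths without remeshing. At each step one computes $q=K_2/K_1$ and adds a short segment which turns by an angle $G(q)$. The usual choice is the maximum hoop stress rule \cite{ES},
\begin{equation}\label{mhs}
G(q)=-2\arctan\frac{2q}{1+\sqrt{1+8q^2}} .
\end{equation}

The available error analysis of XFEM concerns a given crack. Optimal estimates for a cut-off enrichment and for a fixed enrichment area were proved in \cite{NRC}. Wang, Yang and Xie \cite{WYX} carried them over to optimal control problems, and named time dependent problems as a main reason for avoiding fitted meshes. When the crack grows, however, each numerical error becomes part of the domain for all later steps. Convergence of computed paths has been observed in experiments (see, e.g., \cite{RCHSL}), but we know of no proof for the above algorithm. Convergence theorems such as \cite{CFS} concern a different model, based on global energy minimization.

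For the continuous problem, the first order theory of slightly curved cracks is due to Cotterell and Rice \cite{CR}. Expansions and evolution equations for the stress intensity factors were derived in \cite{AL,FHV}. Negri \cite{Negri} proved existence for \eqref{pls} with regularized stress intensity factors, and in \cite{ALL} the path is selected variationally among curves with a prescribed curvature bound.

In this paper we prove that the fully discrete algorithm converges. We fix $\nu\in(0,1)$ and a rule $G$ with $G(0)=0$, $G'(0)=-2$, and we assume that
\begin{equation}\label{load}
K_1(\Gamma_0)>0,\qquad |K_2(\Gamma_0)|\le\frac{\beta}{100}K_1(\Gamma_0),\qquad 0<\beta\le\beta_0,
\end{equation}
where $\beta_0$ is a small constant which does not depend on the load. Then \eqref{pls} has a solution that is regular in the sense of Definition \ref{regular}: it starts with at most a small kink, has locally bounded curvature afterwards, and meets neither itself nor $\partial\Omega\cup\Omega_f$. On any interval $[0,T]$ on which it is regular, however far it turns, the computed angle $\vartheta_h$ satisfies
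\[
|\vartheta_h(s)-\vartheta(s)|\le C\Big(\Big(\frac{\tau+\rho}{s}\Big)^\nu+\frac{h^\nu}{\rho}\Big),
\]
provided that the step $\tau$ and the extraction radius $\rho$ are small and that the mesh size satisfies $h^\nu\le\rho$. If $K_2(\Gamma_0)=0$, the first term can be replaced by $\tau+\rho$ (Theorem \ref{main}).

The proof rests on the first order formula of \cite{CR}, according to which turning the tip by an angle $\delta$ changes $q$ by $\delta/2$. We prove a nonlinear version of it (Theorem \ref{near}) which applies to polygons with arbitrarily many corners. For a locally symmetric reference crack, its remainder is a small multiple of the \emph{maximum} change of the angle, and involves no derivative of this change. As a result the algorithm damps the errors of earlier steps.

Section 2 collects notation and local estimates. Section 3 describes the XFEM and estimates the extraction error on a Lipschitz crack. In Section 4 we study how the stress intensity factors depend on the crack, and obtain the exact path as a by-product. Section 5 contains the growth algorithm and its error analysis.

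\section{Preliminary}

We write $\|\cdot\|_D$ for the $L^2(D)$ norm and omit $D$ when it is the whole body. We set $\eta=(1-\nu)/4$, fix a smooth function $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$, and put $\chi_r(x)=\chi(|x|/r)$.

Let $\vartheta$ be a bounded measurable function on $(-\infty,s]$ which vanishes on $(-\infty,0]$, and let $z(t)=\int_0^te^{i\vartheta}$. We call $\Gamma=z([-l_0,s])$ a \emph{crack of length $s$} if $z$ is injective on $[-l_0,s]$ and $z([0,s])\subset\Omega\setminus\Omega_f$. Its tip is $p=z(s)$ and its tip angle is $\vartheta(s)$. The \emph{tip frame} has origin $p$ and first axis $e^{i\vartheta(s)}$. We put
\[
B_r=B(p,r),\qquad [F]_r=r^{-1/2}\|F\|_{B_r},\qquad
\omega_\Gamma(r)=\sup_{0\le t\le2r}|\vartheta(s-t)-\vartheta(s)| .
\]
Let $\eps_0>0$ be a sufficiently small number depending only on $\nu,\lambda,\mu$. A crack belongs to the class $\G(r_0)$ if
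\begin{itemize}
\item the oscillation of $\vartheta$ on intervals of length $r_0$ is at most $\eps_0$;
\item $|z(t)-z(t')|\ge\frac12\min\{|t-t'|,r_0\}$ for $t,t'\in[-l_0,s]$;
\item $\dist(z([0,s]),\partial\Omega)\ge r_0$ and $\dist(\Gamma,\Omega_f)\ge r_0$.
\end{itemize}
The constants hidden in ``$\lesssim$'' depend only on $r_0$ and on $\nu,\lambda,\mu,\Omega,\Gamma_0,\Omega_f,\chi$. Constants $C_L$ may also depend on the load and on the regularity of the meshes.

Set $a(v,w)=\int_{\Omega\setminus\Gamma}\sigma(v):\nabla w$ and $L(w)=\int_\Omega f\cdot w+\int_{\partial\Omega}g\cdot w$. Let $V(\Gamma)$ consist of the functions in $H^1(\Omega\setminus\Gamma)^2$ which are orthogonal in $L^2(\partial\Omega)^2$ to the rigid motions. For $\Gamma\in\G(r_0)$, the connected set $\Omega\setminus\Gamma$ is a union of boundedly many domains, each star-shaped with respect to a disc of radius $\gtrsim1$, which are linked by overlaps containing such discs. Korn's inequality for star-shaped domains \cite{OSY} therefore gives
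\begin{equation}\label{korn}
\|v\|_{H^1(\Omega\setminus\Gamma)}^2\lesssim a(v,v),\qquad v\in V(\Gamma).
\end{equation}
Thus there is a unique $y_\Gamma\in V(\Gamma)$ with $a(y_\Gamma,w)=L(w)$ for all $w\in H^1(\Omega\setminus\Gamma)^2$. We call $v\in H^1(B\setminus\Gamma)^2$ a \emph{solution with source $F$} in a disc $B$ if $a(v,w)=\int F:\nabla w$ for all $w\in H^1(B\setminus\Gamma)^2$ vanishing on $\partial B$.

We next introduce the singular functions. In polar coordinates $(r,\theta)$ of the tip frame, with $k\in\mathbb R^2$, $A=(k_1-ik_2)/\sqrt{2\pi}$ and $\kappa=(\lambda+3\mu)/(\lambda+\mu)$, let
\begin{align*}
k\cdot S=k_1S_1+k_2S_2&=\frac{\sqrt r}{2\mu}\Big(\kappa Ae^{i\theta/2}-\frac{\bar A}2e^{3i\theta/2}-\Big(A-\frac{\bar A}2\Big)e^{-i\theta/2}\Big),\\
k\cdot P=k_1P_1+k_2P_2&=\sqrt r\Big(Ae^{i\theta/2}+\frac{\bar A}2e^{3i\theta/2}+\Big(A-\frac{\bar A}2\Big)e^{-i\theta/2}\Big).
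\end{align*}
By the Kolosov--Muskhelishvili formulas \cite{Mus},
\begin{equation}\label{pot}
\sigma(S_m)e_1=-i\partial_2P_m,\qquad\sigma(S_m)e_2=i\partial_1P_m .
\end{equation}
These functions change sign under $\theta\mapsto\theta+2\pi$. On $\theta=\pm\pi$ the function $P_2$ vanishes, and $P_1=(r/2\pi)^{1/2}e^{i\theta/2}(1+\cos\theta)$ vanishes \emph{to second order}. Direct differentiation gives
\begin{equation}\label{rot}
\frac{d}{d\delta}\Big|_{\delta=0}e^{i\delta}S_1(e^{-i\delta}x)=-\tfrac12S_2(x),\qquad
\frac{d}{d\delta}\Big|_{\delta=0}e^{i\delta}P_1(e^{-i\delta}x)=-\tfrac12P_2(x).
\end{equation}
If the crack is straight in $B_R$ and $v$ is a solution without source there, then $v-k\cdot S\in H^2(B_{R/2}\setminus\Gamma)^2$ for some $k$, with the corresponding a priori bound \cite{Gri89,Gri92}. Scaling and the embedding $H^1\subset L^8$ give
\begin{equation}\label{will}
|k|\le C[\nabla v]_R,\qquad[\nabla(v-k\cdot S)]_r\le C(r/R)^{1/4}[\nabla v]_R,\qquad r\le R .
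\end{equation}

If $\Gamma\in\G(r_0)$, then in $B_{r_0/4}$ the crack is a curve $\theta=\pi+\phi(r)$ with $|\phi(r)|+r|\phi'(r)|\le C\omega_\Gamma(r)$. We always use the branch $|\theta-\phi(r)|<\pi$ of $S$ and $P$. The map $\Psi(re^{i\theta})=re^{i(\theta+\phi(r))}$ preserves each $B_r$ and takes the straight slit to $\Gamma$, and
\begin{equation}\label{psi}
|D\Psi-I|+r^{1/2}|\nabla(S_m\circ\Psi)-\nabla S_m|\le C\omega_\Gamma(r).
\end{equation}
The next two lemmas follow by the comparison method of Campanato; see \cite{Gia}.

\begin{lem}\label{tip}
Let $\Gamma\in\G(r_0)$, $R\le r_0/4$, and let $v$ be a solution with source $F$ in $B_R$. With $C=C(\lambda,\mu)$, the following statements hold.

{\rm(a)} For $0<r\le R$,
\[
[\nabla v]_r\le C\exp\Big(C\int_r^R\omega_\Gamma(t)\frac{dt}t\Big)\Big([\nabla v]_R+\int_r^R[F]_t\frac{dt}t\Big).
\]

{\rm(b)} If $F=0$ and $\int_0^R\omega_\Gamma\,dt/t<\infty$, there is a unique $K\in\mathbb R^2$ with $[\nabla(v-K\cdot S)]_r\to0$ as $r\to0$. The convergence is uniform for families with a common $R$, a common bound of $[\nabla v]_R$ and a common integrable majorant of $\omega_\Gamma(t)/t$.

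{\rm(c)} If $F=0$ and $\mathcal D:=\int_0^R\omega_\Gamma(t)\log(eR/t)\,dt/t\le1$, then for every $k\in\mathbb R^2$
\[
|K-k|+\sup_{r\le R}[\nabla(v-K\cdot S)]_r+\int_0^R[\nabla(v-K\cdot S)]_r\frac{dr}r
\le C\big([\nabla(v-k\cdot S)]_R+\mathcal D[\nabla v]_R\big).
\]
\end{lem}

\begin{proof}
The function $u=v\circ\Psi$ is a solution for the straight slit, with a source bounded by $C(|F\circ\Psi|+\omega_\Gamma(r)|\nabla u|)$. Let $R_j=b^jR/2$ with $b\le\frac12$, and set $g_j=[F]_{R_j}+\omega_\Gamma(R_j)[\nabla v]_{R_j}$. Given $k^j\in\mathbb R^2$, put $D_j=[\nabla(u-k^j\cdot S)]_{R_j}$.

Let $u_j$ be the solution in the slit disc of radius $R_j$ which has the same source as $u$ and vanishes on the circle. Then $[\nabla u_j]_{R_j}\le Cg_j$. We apply \eqref{will} to $u-u_j-k^j\cdot S$ and fix $b$ small. This gives $k^{j+1}$ such that
\[
|k^{j+1}-k^j|\le C(D_j+g_j),\qquad D_{j+1}\le\tfrac12D_j+Cg_j .
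\]
With $k^0=0$, summation yields $[\nabla v]_{R_J}\le C([\nabla v]_R+\sum_{j<J}g_j)$. The numbers $[F]_{R_j}$ and $\omega_\Gamma(R_j)$ are bounded by $C$ times the corresponding integrals over $(R_j,2R_j)$. So the discrete Gronwall inequality proves (a).

In case (b), part (a) gives $g_j\le C'\omega_\Gamma(R_j)[\nabla v]_R$, where $C'$ also depends on $\int_0^R\omega_\Gamma\,dt/t$. Hence $k^j$ converges to some $K$, and
\[
D_J+|k^J-K|\le C\Big(2^{-J}D_0+\sum_{j<J}2^{j-J}g_j+\sum_{j\ge J}g_j\Big).
\]
By \eqref{psi}, $[\nabla(v-K\cdot S)]_r\le C(D_J+|k^J-K|+|K|\omega_\Gamma(R_J))$ for $R_{J+1}<r\le R_J$. This proves (b). For (c), start from $k^0=k$ and sum over $J$. The sum is at most $C(D_0+\mathcal D[\nabla v]_R)$, and $D_0$ is estimated by \eqref{psi}.
\end{proof}

For $v=y_\Gamma$, the vector in (b) is the pair $K(\Gamma)=(K_1(\Gamma),K_2(\Gamma))$ of stress intensity factors.

\begin{lem}\label{morrey}
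Let $\Gamma\in\G(r_0)$ and $r\le R\le r_0/4$. A solution without source in $B_R$ satisfies
\begin{equation}\label{mor1}
\|\nabla v\|_{B_r}^2\lesssim(r/R)^{1-\eta}\|\nabla v\|_{B_R}^2 .
\end{equation}
If $x\in\Gamma$ and $B(x,R)\subset\Omega\setminus\{p\}$, a solution with source $F$ in $B(x,R)$ satisfies
\begin{equation}\label{mor2}
\|\nabla v\|_{B(x,r)}\lesssim(r/R)^{1-\eta}\big(\|\nabla v\|_{B(x,R)}+R\|F\|_{L^\infty(B(x,R))}\big).
\end{equation}
\end{lem}

\begin{proof}
Since $\omega_\Gamma\le\eps_0$ on $(0,R]$, Lemma \ref{tip}(a) gives \eqref{mor1} for small $\eps_0$. For \eqref{mor2}, flatten the crack by a map whose derivative is within $C\eps_0$ of a rotation, and let $u$ be the transformed function. Solutions without source in a half disc have bounded gradient away from the circle. The comparison used above thus gives
\[
\|\nabla u\|_{B(x,r)}\le C(r/t+\eps_0)\|\nabla u\|_{B(x,t)}+Ct\|F\|_{L^\infty},\qquad r\le t\le R/2 .
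\]
Take $r=bt$, with $b$ and $\eps_0$ so small that $C(b+\eps_0)\le b^{1-\eta}$, and iterate.
\end{proof}

\begin{defn}\label{regular}
An angle function $\vartheta$ is a \emph{regular path} on $[0,T]$ if
\begin{itemize}
\item $\Gamma_T$ is a crack and $\vartheta$ is locally Lipschitz on $(0,T]$;
\item $|\vartheta(t)|\le\beta$ and $t|\vartheta'(t)|\le1$ for almost all small $t>0$;
\item $K_2(\Gamma_s)=0$ for $0<s\le T$, and $\inf_{0<s\le T}K_1(\Gamma_s)>0$.
\end{itemize}
\end{defn}

\section{XFEM for the elasticity equations}

\subsection{Formulation of XFEM}

Let $\mathscr T_h$ be a shape-regular, quasi-uniform triangulation of $\Omega$, chosen without regard to the crack. Denote its vertices by $a_i$ and its hat functions by $\varphi_i$. Let $\Theta_H$ be the set of vertices with $|a_i-p|\ge10h$ whose patches meet $\Gamma$. On these patches let $H=\pm1$ on the two sides of the crack. We allow any finite dimensional space with
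\begin{equation}\label{space}
\big(\operatorname{span}\{\varphi_i\}+\operatorname{span}\{\varphi_iH:a_i\in\Theta_H\}\big)^2\subset V_h(\Gamma)\subset H^1(\Omega\setminus\Gamma)^2 .
\end{equation}
In particular, singular functions may be added on the tip element \cite{MDB}, in a fixed area, or with a cut-off function \cite{NRC,WYX}. The XFEM solution $y_h\in V_h(\Gamma)\cap V(\Gamma)$ satisfies
\begin{equation}\label{xfem}
a(y_h,w_h)=L(w_h)\qquad\forall w_h\in V_h(\Gamma).
\end{equation}

The stress intensity factors are extracted by the interaction integral \cite{YWC,MDB}. In the tip frame, for $m=1,2$,
\begin{equation}\label{inter}
I_m^\rho(v)=\frac{4\mu}{\kappa+1}\int\Big(\sigma(v)\partial_1S_m+\sigma(S_m)\partial_1v-(\sigma(v):\nabla S_m)e_1\Big)\cdot\nabla\chi_\rho=:\int\Sigma_m:\nabla v .
\end{equation}
No correction for the curvature of the crack is made. The kernel $\Sigma_m$ is supported where $\rho/2\le r\le\rho$, and $|\Sigma_m|+\rho|\nabla\Sigma_m|\lesssim\rho^{-3/2}$ off the crack. For a straight crack and a solution without source, it is classical that $I^\rho(v)$ equals the vector $k$ in \eqref{will} for every $\rho$. For $\Gamma\in\G(r_0)$ we have
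\begin{equation}\label{Iprop}
|I^\rho(v)|\lesssim[\nabla v]_\rho,\qquad I^\rho(k\cdot S)=k .
\end{equation}
Indeed, for $v=k\cdot S$ the integrand is $2\pi$-periodic in $\theta$, so it does not depend on the position of the cut. We write
\[
K^\rho(\Gamma)=I^\rho(y_\Gamma),\qquad K^0(\Gamma)=K(\Gamma),\qquad q^\rho(\Gamma)=K_2^\rho(\Gamma)/K_1^\rho(\Gamma).
\]

\subsection{Error estimates of XFEM}

\begin{lem}\label{bias}
If $\Gamma\in\G(r_0)$, $\rho\le r_0/4$ and the integral below is finite, then
\[
|K^\rho(\Gamma)-K(\Gamma)|\lesssim\sup_{r\le\rho}[\nabla y_\Gamma]_r\int_0^{2\rho}\omega_\Gamma(t)\frac{dt}t .
\]
\end{lem}

\begin{proof}
As in the proof of Lemma \ref{tip}, $y_\Gamma\circ\Psi$ differs in $B_r$ from a solution without source for the straight slit by a function $u$ with $[\nabla u]_r\lesssim\omega_\Gamma(r)[\nabla y_\Gamma]_r$. For that solution the integrals of radii $r$ and $r/2$ agree. A change of variables and \eqref{psi} give $|K^r(\Gamma)-K^{r/2}(\Gamma)|\lesssim\omega_\Gamma(r)[\nabla y_\Gamma]_r$. Sum over $r=2^{-j}\rho$, and note that $K^r(\Gamma)\to K(\Gamma)$ by \eqref{Iprop}.
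\end{proof}

The next estimate is uniform in the number and the spacing of the corners of the crack. It uses the duality argument for extraction functionals \cite{BM}.

\begin{lem}\label{fem}
If $\Gamma\in\G(r_0)$, $h\le\rho\le r_0/100$, and $h$ is small in terms of $r_0$, then
\[
|I^\rho(y_h)-K^\rho(\Gamma)|\le C_Lh^{1-2\eta}/\rho .
\]
\end{lem}

\begin{proof}
Let $\zeta\in V(\Gamma)$ solve $a(\zeta,w)=I_m^\rho(w)$ for all $w\in V(\Gamma)$. By \eqref{korn}, $\|\nabla\zeta\|\lesssim\rho^{-1/2}$. The function $\zeta$ is a solution with source $\Sigma_m$, and its traction on $\partial\Omega$ is a rigid motion of size $\lesssim1$. Let $Z_t$ be the set of points of $\Omega$ at distance less than $t$ from $\Gamma\cup\partial\Omega$. We first show that
\begin{equation}\label{strip}
\|\nabla\zeta\|_{Z_t}^2\lesssim\rho^{-1}(t/\rho)^{1-2\eta},\qquad\|\nabla y_\Gamma\|_{Z_t}^2\le C_Lt^{1-2\eta},\qquad t>0 .
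\end{equation}
For $\zeta$ we may assume $t\le\rho/100$. Within distance $r_0/2$ of $\partial\Omega$ the geometry is fixed and polygonal, with angles less than $2\pi$. There, solutions of the traction problem with $L^2$ forces and piecewise $H^{1/2}$ tractions belong to $H^{3/2}$ \cite{Gri89,Gri92}, which gives the bound for this part of $Z_t$.

On the rest of the crack we use \eqref{mor2} with $R=\min\{|x-p|,\rho\}/4$. The $t$-neighborhood of an arc of length $R$ is covered by $CR/t$ discs of radius $2t$, so it receives the factor $(t/R)^{1-2\eta}$. The arcs with $|x-p|\ge\rho/8$ therefore contribute $\lesssim\rho^{-1}(t/\rho)^{1-2\eta}$ in total. By \eqref{mor1} in $B_{\rho/2}$, the remaining arcs and the disc $B_{10t}$ contribute at most a constant times
\[
\rho^{-1}\sum_{r\text{ dyadic},\ t\le r\le\rho}(t/r)^{1-2\eta}(r/\rho)^{1-\eta}\lesssim\rho^{-1}(t/\rho)^{1-2\eta}.
\]
The same argument with $r_0/100$ in place of $\rho$ applies to $y_\Gamma$, and \eqref{strip} follows.

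Next, for $v=\zeta$ or $v=y_\Gamma$, we define $v_h$ in the smaller space of \eqref{space}. At a vertex $a_i\notin Z_{3h}$ its value is the mean of $v$ over $B(a_i,h)$. At any other vertex we take the mean over a disc in $\Omega\setminus\Gamma$ of radius comparable to $h$ and at distance $\lesssim h$. If $|a_i-p|\ge10h$, this disc is chosen on the same side of the crack as the patch, and for $a_i\in\Theta_H$ we take one value for each side. Away from $\Gamma\cup\partial\Omega$ this construction reproduces linear functions. Elsewhere we use Poincar\'e's inequality on one-sided Lipschitz neighborhoods and on $B_{Ch}\setminus\Gamma$. With interior $H^2$ estimates we obtain
\begin{align*}
\|\nabla(v-v_h)\|&\le C_L\big(\|\nabla v\|_{Z_{Ch}}+h\|\nabla^2v\|_{\Omega\setminus Z_h}\big)\\
&\le C_L\Big(\sum_{j\ge0}2^{-j}\|\nabla v\|_{Z_{2^jCh}}+h\|\dv\sigma(v)\|_{\Omega\setminus\Gamma}\Big).
\end{align*}
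By \eqref{strip} this is at most $C_L\rho^{-1/2}(h/\rho)^{1/2-\eta}$ for $\zeta$, and at most $C_Lh^{1/2-\eta}$ for $y_\Gamma$. Finally, $I_m^\rho(y_\Gamma-y_h)=a(\zeta-\zeta_h,y_\Gamma-y_h)$, and $y_h$ is a best approximation of $y_\Gamma$ in the energy seminorm. Multiplying the two bounds completes the proof.
\end{proof}

\section{Dependence of the stress intensity factors on the crack}

Let $\Gamma,\tG\in\G(r_0)$. Objects that belong to $\tG$ carry a tilde, and $y=y_\Gamma$, $\tilde y=y_{\tG}$. Suppose that $\Phi=\mathrm{id}+X$ maps $\Gamma$ onto $\tG$, that $|DX|\le\frac12$, and that $X$ has compact support in $\Omega\setminus\Omega_f$. A change of variables gives
\begin{equation}\label{pull}
a(v,w\circ\Phi)-\tilde a(v\circ\Phi^{-1},w)=\int F:\nabla w,\qquad|F\circ\Phi|\lesssim|DX||\nabla v| .
\end{equation}
Since $\tilde a(\tilde y,w)=L(w)=a(y,w\circ\Phi)$, it follows from \eqref{korn} that
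\begin{equation}\label{energy}
\|\nabla(\tilde y\circ\Phi-y)\|\lesssim\big\||DX|\nabla y\big\| .
\end{equation}

\subsection{Perturbations near the tip}

\begin{thm}\label{near}
There is $\eps_1=\eps_1(r_0)>0$ with the following property. Let $\Gamma,\tG\in\G(r_0)$, let $s$ be the length of $\Gamma$, and let $\delta$ be the tip angle of $\tG$ minus that of $\Gamma$. Let $R\le r_0/4$, $0\le\rho\le R/100$, $|\delta|\le d\le\eps\le\eps_1$ and $k>0$. Assume that
\begin{enumerate}
\item[\rm(H1)] $\int_0^R\omega_\Gamma(t)\log(eR/t)\,dt/t\le\eps$;
\item[\rm(H2)] $[\nabla(y-kS_1)]_R\le\eps k$;
\item[\rm(H3)] $\int_\rho^R\omega_{\tG}(t)\,dt/t\le\eps$;
\item[\rm(H4)] $\tG$ has a Lipschitz parametrization $\hat z$ on $[-l_0,s]$ with $|\hat z'-z'|\le d$, and $\hat z=z$ for $t\le s-\eps R/2$.
\end{enumerate}
Then $|K^\rho(\Gamma)-(k,0)|\lesssim\eps k$, and
\begin{align}
\big|K^\rho(\tG)-K^\rho(\Gamma)-(0,k\delta/2)\big|&\lesssim\eps\,(kd+|K_2(\Gamma)|),\label{nearK}\\
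\big|q^\rho(\tG)-q^\rho(\Gamma)-\delta/2\big|&\lesssim\eps\,(d+|q^0(\Gamma)|).\label{nearq}
\end{align}
\end{thm}

\begin{proof}
The case $\rho=0$ follows by letting $\rho\to0$, so let $\rho>0$. We work in the tip frame of $\Gamma$ and write $K=K(\Gamma)$, $U=K\cdot S$, $\Pi=K\cdot P$ and $m=kd+|K_2|$. By (H1), (H2) and Lemma \ref{tip}(c),
\begin{equation}\label{reg}
|K-(k,0)|+\sup_{r\le R}[\nabla(y-U)]_r+\int_0^R[\nabla(y-U)]_r\frac{dr}r\lesssim\eps k .
\end{equation}
Together with \eqref{Iprop}, this proves the first assertion.

\emph{Step 1: an approximate solution.} Define $X(z(t))=\hat z(t)-z(t)$ on $\Gamma$, and $X=0$ outside $B_{\eps R}$. This function has Lipschitz constant at most $2d$. Extend it by Kirszbraun's theorem and put $\Phi=\mathrm{id}+X$. Note that $|\tilde p|\le\eps dR$. The singular functions of $\tG$ are $\tilde S(x)=e^{i\delta}S(e^{-i\delta}(x-\tilde p))$, and likewise for $\tilde P$. With $\psi=\chi_{R/4}$, set
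\[
\hat K=(K_1,K_2+\delta K_1/2),\qquad\tilde U=\hat K\cdot\tilde S,\qquad\tilde\Pi=\hat K\cdot\tilde P,
\]
\[
y_1=y-\psi U,\qquad v=\tilde y-\psi\tilde U-y_1\circ\Phi^{-1}\in V(\tG).
\]
By \eqref{rot}, the terms of first order in $\delta K_1$ cancel in $\tilde U-U$ and in $\tilde\Pi-\Pi$. So on the support of $\nabla\psi$, where $\Phi=\mathrm{id}$,
\begin{equation}\label{match}
|\tilde U-U|+|\tilde\Pi-\Pi|\lesssim\sqrt R\,\big(k\delta^2+k|\tilde p|/R+|K_2|d\big)\lesssim\eps m\sqrt R .
\end{equation}

\emph{Step 2: the residual.} Let $b(Q,w)=\int(i\partial_1Q)\cdot\partial_2w-(i\partial_2Q)\cdot\partial_1w$. This is a sum of integrals of Jacobians. It is therefore unchanged when both arguments are composed with $\Phi$, and it vanishes if $Q$ has zero trace on $\partial\Omega$ and on both faces of the crack. By \eqref{pot}, $a(\psi U,\cdot)-b(\psi\Pi,\cdot)$ consists of terms in which $\nabla\psi$ multiplies $U$ or $\Pi$. The same is true with tildes. Hence
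\begin{align*}
\tilde a(v,w)&=\big(a(y_1,w\circ\Phi)-\tilde a(y_1\circ\Phi^{-1},w)\big)+\big(a(\psi U,w\circ\Phi)-\tilde a(\psi\tilde U,w)\big)\\
&=\int(F_1+F_2):\nabla w+b(Q,w),\qquad Q=\psi\,(\Pi\circ\Phi^{-1}-\tilde\Pi).
\end{align*}
By \eqref{pull}, $F_1$ is supported in $\overline{B_{\eps R}}$ and $|F_1\circ\Phi|\lesssim d|\nabla(y-U)|$. By \eqref{match}, $F_2$ is supported where $R/8\le|x|\le R/4$, and $|F_2|\lesssim\eps mR^{-1/2}$.

To estimate the traces of $Q$, write the two cracks in their own tip frames as $c(t)=z(s-t)$ and $\tilde c(t)=e^{-i\delta}(\hat z(s-t)-\tilde p)$. With $\bar\omega=\omega_\Gamma+\omega_{\tG}$ we have
\[
c(0)=\tilde c(0)=0,\qquad|c'-\tilde c'|\lesssim d,\qquad|c_2'(t)|+|\tilde c_2'(t)|\lesssim\bar\omega(t).
\]
On the upper face, $Q$ is $\psi$ times
\[
K_1\big(P_1(c)-e^{i\delta}P_1(\tilde c)\big)+K_2P_2(c)-\hat K_2e^{i\delta}P_2(\tilde c),
\]
and on the lower face it has the opposite value. Near $\theta=\pi$ we can write $P_1(x)=x_2^2M_1(x)$ and $P_2(x)=x_2M_2(x)$, where $M_1,M_2$ are smooth and homogeneous of degrees $-\frac32$ and $-\frac12$. In particular $\frac d{dt}P_1(c)=2c_2c_2'M_1(c)+c_2^2DM_1(c)c'$, and we find
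\[
\Big|\frac d{dt}\big(P_1(c)-e^{i\delta}P_1(\tilde c)\big)\Big|\lesssim\frac{d\,\bar\omega(t)}{\sqrt t},\qquad
\Big|\frac d{dt}P_2(c)\Big|+\Big|\frac d{dt}P_2(\tilde c)\Big|\lesssim\frac{\bar\omega(t)}{\sqrt t}.
\]
Also $|\hat K_2|\lesssim m$. Thus the upper trace $Q^+$, as a function of $r=|x-\tilde p|$, satisfies $|Q^+|/r+|(Q^+)'|\lesssim m\bar\omega(2r)r^{-1/2}$, and it vanishes for $r\ge R/3$. In the polar coordinates of $\tG$, the function $Q^+(r)(\theta-\tilde\phi(r))/\pi$ has the same traces as $Q$. Substituting it for $Q$, we get
\[
b(Q,w)=\int F_3:\nabla w,\qquad|F_3|\lesssim m\,\bar\omega(2r)\,r^{-1/2}\,\mathbf 1_{\{r<R/3\}} .
\]

\emph{Step 3: conclusion.} Let $F=F_1+F_2+F_3$, and denote by $[\cdot]^\sim_r$ the scaled norms centered at $\tilde p$. By (H1), (H3) and monotonicity, $\bar\omega(2R/3)\lesssim\eps$. Using also \eqref{reg}, we obtain
\[
R^{-1/2}\|F\|+\int_\rho^{R/2}[F]^\sim_r\frac{dr}r\lesssim\eps m .
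\]
Korn's inequality gives $\|\nabla v\|\lesssim\|F\|$. Then Lemma \ref{tip}(a) for $\tG$, with (H3), yields $[\nabla v]^\sim_\rho\lesssim\eps m$. By \eqref{Iprop},
\[
K^\rho(\tG)-K^\rho(\Gamma)=\hat K-K+\tilde I^\rho(v)+\big(\tilde I^\rho(y_1\circ\Phi^{-1})-I^\rho(y_1)\big).
\]
The map $x\mapsto e^{-i\delta}(\Phi(x)-\tilde p)$ fixes the origin and has derivative $I+O(d)$. After a change of variables, the two kernels in the last bracket therefore differ by $O(d\rho^{-3/2})$. So the bracket is $\lesssim d[\nabla(y-U)]_{2\rho}\lesssim\eps kd$. Since $K_1=k+O(\eps k)$, this proves \eqref{nearK}. Both $K^\rho(\Gamma)$ and $K^\rho(\tG)$ equal $(k,0)+O(\eps k)$, and division gives \eqref{nearq}.
\end{proof}

\subsection{Perturbations away from the tip}

Near the initial kink we use an explicit deformation. For $r\le r_0/4$, let $t(r)\in[0,s]$ be the solution of $|z(t)|=r$, and let $t(r)=s$ if there is none. Let $\psi_0$ be a smooth function equal to $1$ on $[-\frac\pi4,\frac\pi4]$ and to $0$ outside $[-\frac\pi2,\frac\pi2]$. Given $\ell\le r_0/4$ and a Lipschitz curve $\tilde z$ on $[0,s]$ with $\tilde z(0)=0$, define in the original coordinates
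\begin{equation}\label{Xl}
X_\ell(x)=(\tilde z-z)(t(|x|))\,\psi_0(\arg x)\,\chi_\ell(x).
\end{equation}
This field vanishes on $\Gamma_0$ and equals $(\tilde z-z)(t)\chi_\ell(z(t))$ at $z(t)$. With an absolute constant,
\begin{equation}\label{DX}
|DX_\ell(x)|\le C|\tilde z'-z'|(t(|x|))+\frac C{|x|}\int_0^{t(|x|)}|\tilde z'-z'|,
\end{equation}
where the first term is absent when $t(|x|)=s$.

\begin{lem}\label{far}
Let $\Gamma,\tG\in\G(r_0)$ have the same length $s$, and let $0<4\rho\le l\le r_0/100$. Assume that $|\tilde\vartheta(t)-\vartheta(t)|\le d(s/t)^\nu$ on $(0,s]$, that $\tilde\vartheta=\vartheta$ on $(s-l,s]$, and that $\int_\rho^{l/4}\omega_\Gamma\,dt/t\le1$.

{\rm(a)} If $l=s/2$ and $\tilde\vartheta=\vartheta$ on $(\alpha s,s]$ for some $\alpha\le\frac12$, then
\[
|K^\rho(\tG)-K^\rho(\Gamma)|\lesssim\alpha^{3\eta}d\,s^{-1/2}\|\nabla y\|_{B(0,4s)} .
\]

{\rm(b)} In general, if $d$ is small in terms of $l$ and $r_0$, then $|K^\rho(\tG)-K^\rho(\Gamma)|\le C(l,r_0)\,d\,\|\nabla y\|$.
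\end{lem}

\begin{proof}
In both cases we construct a deformation $X$ which is constant on $B_{l/4}$. Then $v=\tilde y\circ\Phi-y$ is a solution without source there, and $K^\rho(\tG)-K^\rho(\Gamma)=I^\rho(v)$. Lemma \ref{tip}(a) and \eqref{energy} give
\[
|K^\rho(\tG)-K^\rho(\Gamma)|\lesssim l^{-1/2}\big\||DX|\nabla y\big\| .
\]
Note that $|\tilde\vartheta-\vartheta|\le2\eps_0$ on $[0,r_0]$, so that $|DX_\ell|\le\frac14$.

For (a), take $X=X_{4s}$. By \eqref{DX}, $|DX|\lesssim d(s/|x|)^\nu$ for $|x|\le\alpha s$, and $|DX|\lesssim d\alpha^{1-\nu}s/|x|$ otherwise. By \eqref{mor2}, $\|\nabla y\|_{B(0,r)}\lesssim(r/s)^{1-\eta}\|\nabla y\|_{B(0,4s)}$ for $r\le4s$. Summation over dyadic annuli produces the factor $\alpha^{1-\nu-\eta}=\alpha^{3\eta}$.

For (b) we may assume $s>l$, so that $|p|\ge l/2$. Take $X=X_{l/8}+X'$, where $X'$ equals $\tilde z-z-X_{l/8}$ on $\Gamma$, equals $\tilde p-p$ on $B_{l/4}$, and vanishes at distance at least $r_0/2$ from $z([0,s])$. These data vanish near the origin and have Lipschitz constant at most $C(l,r_0)d$. Extend them by Kirszbraun's theorem. Then $|DX|\le\frac12$ for small $d$, and $|DX|\le C(l,r_0)d|x|^{-\nu}$. Estimate \eqref{mor2} at the origin completes the proof.
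\end{proof}

\subsection{Short cracks and the exact path}

Let $r_*=\frac12\min\{\dist(0,\partial\Omega),\dist(\Gamma_0,\Omega_f)\}$. An angle function with $s\le r_*$ and $|\vartheta|\le\eps_0/2$ defines a crack in $\G(r_*)$. In this subsection $r_0=r_*$ and $k=K_1(\Gamma_0)$.

\begin{lem}\label{short}
For every sufficiently small $\eps$ there are $M\ge\max\{100,2/\eps\}$ and $\beta_0\le\eps/16$, independent of the load, with the following property. If \eqref{load} holds, there is $s_*\in(0,r_*/(4M)]$ such that every crack with $|\vartheta|\le\beta$ and $s\le r\le s_*$ satisfies, with $R=Mr$:

{\rm(a)} condition {\rm(H2)}, and $\|\nabla y_\Gamma\|_{B(0,4r)}\lesssim k\sqrt r$;

{\rm(b)} condition {\rm(H1)}, provided that $\omega_\Gamma(t)\le8t/r$ for all $t$;

{\rm(c)} $k/2\le K_1^\rho(\Gamma)\le2k$ and $|q^\rho(\Gamma)-\vartheta(s)/2|\le\beta/25$, provided that $0\le\rho\le r$ and $\int_\rho^R\omega_\Gamma\,dt/t\le\eps$.
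\end{lem}

\begin{proof}
Let $y_0=y_{\Gamma_0}$ and $w=y_\Gamma-y_0$. Put $w_1=\chi_{4r}(w-\bar w)$, where $\bar w$ is the mean of $w$ over the annulus $2r<|x|<4r$. Then $w-w_1\in H^1(\Omega\setminus\Gamma_0)^2$, and so $a(w,w)=a(w,w_1)=-a(y_0,w_1)$. Poincar\'e's inequality on the slit annulus, \eqref{korn} and \eqref{will} give
\[
\|\nabla w\|\lesssim\|\nabla y_0\|_{B(0,4r)}\lesssim k\sqrt r+C_Lr^{3/4}.
\]
For $|x|\ge2r$, the gradients of the singular functions of $\Gamma$ and of $\Gamma_0$ differ by $O((r/|x|+\sup|\vartheta|)|x|^{-1/2})$. Using \eqref{will} for $y_0$ once more, we obtain for $8r\le R\le r_*/4$
\begin{equation}\label{start}
[\nabla(y_\Gamma-K(\Gamma_0)\cdot S)]_R\lesssim k\big((r/R)^{1/2}+\sup|\vartheta|\big)+C_LR^{1/4}.
\end{equation}
Choosing $M$, then $\beta_0$, and then $s_*$, we get (H2). The choice $R=8r$ gives the rest of (a). In (b) we have $\omega_\Gamma(t)\le\min\{2\beta,8t/r\}$, so the integral in (H1) tends to zero with $\beta$, uniformly in $r$.

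Let $\Gamma^\circ$ be the straight crack of length $s$. By \eqref{start} with $r=s$, $R=\sqrt s$, and by Lemma \ref{tip}(c), $K(\Gamma^\circ)\to K(\Gamma_0)$ as $s\to0$. Hence $|q^\rho(\Gamma^\circ)|=|q^0(\Gamma^\circ)|\le\beta/50$ for small $s_*$. Now (c) follows from Theorem \ref{near} for the pair $(\Gamma^\circ,\Gamma)$ with $d=\beta$.
\end{proof}

The following result shows that the hypothesis of our convergence theorem is always satisfied on some interval.

\begin{thm}\label{exist}
If \eqref{load} holds with a sufficiently small $\beta_0$, there is a regular path on some interval $[0,T]$, $T>0$. If $K_2(\Gamma_0)=0$, there is one which is Lipschitz on $[0,T]$.
\end{thm}

\begin{proof}
Fix a small $\eps$ in Lemma \ref{short}, and let $T=s_*/4$, $\tau=T/N$, $s_n=n\tau$. We define polygonal cracks $\Gamma^n$ of length $s_n$, with angle $\vartheta_j$ on $(s_{j-1},s_j]$, by
\[
\vartheta_0=0,\qquad\xi_n:=\vartheta_{n+1}-\vartheta_n=-2q^0(\Gamma^n).
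\]
Let $n_0=N$ if $K_2(\Gamma_0)=0$, and $n_0=0$ otherwise. We claim that
\begin{equation}\label{apriori}
|\vartheta_{n+1}|\le\beta,\qquad(n+n_0)|\xi_n|\le1,\qquad0\le n\le N .
\end{equation}
This holds for $n=0$. Assume it up to $n$, and put $m=n+n_0$ and $r=(m+1)\tau$. Summing the jumps gives $\omega_{\Gamma^{n+1}}(t)\le4t/r$ and $\omega_{\Gamma^n}(t)\le8t/r$. Lemma \ref{short}(b),(c) for $\Gamma^{n+1}$ yields $|\vartheta_{n+2}|\le\beta$. Thus $|\xi_{n+1}|\le2\beta$, which suffices if $m+1\le1/(2\beta)$.

Otherwise $m\ge1/(4\beta)$. Parametrize $\Gamma^{n+1}$ by stretching $[s_n-m\tau/2,s_n]$ affinely onto $[s_n-m\tau/2,s_{n+1}]$. The stretching factor is $1+2/m$. Each parameter passes at most one corner, whose jump is at most $2/m$. So Theorem \ref{near} applies to $(\Gamma^n,\Gamma^{n+1})$ with $\rho=0$, $\delta=\xi_n$ and $d=4/m$. Since $q^0(\Gamma^n)+\xi_n/2=0$, it gives $|\xi_{n+1}|\lesssim\eps/m$. For small $\eps$ this proves \eqref{apriori}.

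By \eqref{apriori}, a subsequence of the angle functions converges, as $N\to\infty$, locally uniformly on $(0,T]$. The limit satisfies $|\vartheta|\le\beta$ and $t|\vartheta'|\le1$, and it is Lipschitz on $[0,T]$ if $n_0=N$. Fix $s\in(0,T]$ and nodes $s_n\to s$. Parametrize $\Gamma^n$ over $[0,s]$ with constant speed, and map $\Gamma_s$ onto it by the field $X_{4s}$ of \eqref{Xl}. By \eqref{DX}, $DX_{4s}\to0$ boundedly, and uniformly away from the origin. So \eqref{energy} and a change of variables in \eqref{inter} show that $K^\rho(\Gamma^n)\to K^\rho(\Gamma_s)$ for each small $\rho>0$. By Lemmas \ref{tip}(a) and \ref{bias}, $|K^\rho-K|\lesssim k\rho/s$ for all these cracks. Hence $K(\Gamma^n)\to K(\Gamma_s)$. Since $|q^0(\Gamma^n)|\le1/(2n)$ and $k/2\le K_1(\Gamma^n)\le2k$, we conclude that $K_2(\Gamma_s)=0$ and $K_1(\Gamma_s)\ge k/2$.
\end{proof}

\section{Discrete crack growth problem}

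\subsection{Growth algorithm}

Let $G$ be any function with $G(0)=0$ and $G'(0)=-2$, for example \eqref{mhs}. Let $s_n=n\tau$. The mesh $\mathscr T_h$ is the same in all steps.

\medskip\noindent
Set $\Gamma_h^0=\Gamma_0$ and $\vartheta_0=0$. \textbf{For} $n=0,1,\dots$:
\begin{enumerate}
\item compute the XFEM solution $y_h^n$ of \eqref{xfem} for the crack $\Gamma_h^n$;
\item compute $K_h^n=I^\rho(y_h^n)$ by \eqref{inter}, and $q_h^n=K_{h,2}^n/K_{h,1}^n$;
\item set $\vartheta_{n+1}=\vartheta_n+G(q_h^n)$;
\item form $\Gamma_h^{n+1}$ by adding a segment of length $\tau$ in the direction $e^{i\vartheta_{n+1}}$.
\end{enumerate}
We put $\vartheta_h=\vartheta_n$ on $(s_{n-1},s_n]$ and $z_h(t)=\int_0^te^{i\vartheta_h}$.

Choose $q_G>0$ such that $|G(q)+2q|\le|q|/2$ for $|q|\le q_G$. Then
\begin{equation}\label{onestep}
|q|\le q_G\ \text{ and }\ |q-\delta/2|\le E\quad\Longrightarrow\quad|\delta+G(q)|\le\tfrac14|\delta|+3E .
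\end{equation}

\subsection{Error estimates}

\begin{thm}\label{main}
Let $\nu\in(0,1)$. There is $\beta_0>0$, depending only on $\nu,\lambda,\mu,\Omega,\Gamma_0,\Omega_f,\chi$ and $G$, with the following property. Let the load satisfy \eqref{load}, and let $\vartheta$ be a regular path on $[0,T]$. Then there are $C,\Delta_0>0$ such that, whenever
\[
\Delta:=\tau+\rho\le\Delta_0\qquad\text{and}\qquad h^\nu\le\rho,
\]
all steps with $s_n\le T$ are well defined, and for $0<s\le T$
\begin{equation}\label{est1}
|\vartheta_h(s)-\vartheta(s)|\le C\Big(\Big(\frac{\tau+\rho}s\Big)^\nu+\frac{h^\nu}\rho\Big),\qquad
|z_h(s)-z(s)|\le C\Big((\tau+\rho)^\nu+\frac{h^\nu}\rho\Big).
\end{equation}
If $K_2(\Gamma_0)=0$, then
\begin{equation}\label{est2}
|\vartheta_h(s)-\vartheta(s)|+|z_h(s)-z(s)|\le C\Big(\tau+\rho+\frac{h^\nu}\rho\Big).
\end{equation}
\end{thm}

\begin{proof}
Write $\delta=\vartheta_h-\vartheta$ and $e_h=h^{\nu+\eta}/\rho$. Since $e_h\le h^\eta$ and $h^\nu\le\Delta$, we have $e_h\log(1/\Delta)\to0$ as $\Delta_0\to0$. If $\Gamma_h^n\in\G(r_0)$, Lemma \ref{fem} gives
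\begin{equation}\label{feerr}
|K_h^n-K^\rho(\Gamma_h^n)|\le C_Lh^\eta e_h .
\end{equation}
For small $\Delta_0$ it follows that $|q_h^n-q^\rho(\Gamma_h^n)|\le e_h$, as long as $K_1^\rho(\Gamma_h^n)$ is bounded below and $|q^\rho(\Gamma_h^n)|\le1$. We use the weight
\[
W(t)=\beta^{1-\nu}(\Delta/t)^\nu+e_h ,
\]
which satisfies $W(s)\le W(t)\le(s/t)^\nu W(s)$ for $t\le s$.

\emph{Step 1: the beginning of the path.} Here all cracks lie in $\G(r_*)$, and $C_*$ bounds the hidden constants for this class. Choose $\alpha\le\frac14$, and then $\eps$, so that
\[
C_*(\alpha^{3\eta}+\eps\alpha^{-\nu})\le1/50 .
\]
Take $M$ from Lemma \ref{short} and put $D=18(C_*+1)$. The number $\beta_0$ is chosen small in terms of these constants, with $\beta_0\le q_G$. Finally, take $t_1\le\min\{s_*,T/2\}$ such that $|\vartheta|\le\beta$ and $t|\vartheta'|\le1$ on $(0,2t_1]$, and let $\Delta_0\le t_1$. We show that the property
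\begin{equation}\label{ind1}
|\vartheta_h|\le\beta\quad\text{and}\quad|\delta|\le DW\qquad\text{on }(0,s_n],
\end{equation}
which is void for $n=0$, passes from $n$ to $n+1$ when $s:=s_n\le t_1$.

Let $r=\max\{s,\Delta\}$ and $R=Mr$. Let $\Gamma'$ be the crack of length $s$ whose angle is $\vartheta$ up to $\alpha s$ and $\vartheta_h$ afterwards. The exact crack satisfies $\omega_{\Gamma_s}(t)\le\min\{2\beta,4t/s\}$. For $\Gamma'$ and for $\Gamma_h^n$, the modulus $\omega(t)$ is at most $2\beta$, vanishes for $t<\tau/2$, and is at most $\omega_{\Gamma_s}(t)+4DW(s)$ for $t\le s/4$. (We use $\Gamma'$ only when $s>8\Delta$.) As $\max\{\rho,\tau/2\}\ge\Delta/4$, we get
\[
\int_\rho^R\omega(t)\frac{dt}t\le2\beta\log(4M)+\int_0^{1/4}\min\{2\beta,4t\}\frac{dt}t+4D\Big(\frac{\beta^{1-\nu}}\nu+e_h\log\frac{t_1}\Delta\Big)\le\eps
\]
for small $\beta_0$ and $\Delta_0$. Thus Lemma \ref{short}(c) applies to these cracks. With \eqref{feerr} it gives $|q_h^n-\vartheta_n/2|\le\beta/20$, and \eqref{onestep} shows that $|\vartheta_{n+1}|\le\beta$. If $s\le8\Delta$, then $|\delta|\le2\beta\le18W$ on $(0,s_{n+1}]$, and the step is complete.

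Let $s>8\Delta$, so that $r=s$. By Lemma \ref{short}, $\Gamma_s$ satisfies (H1) and (H2). We apply in turn Lemma \ref{bias} to $\Gamma_s$, Theorem \ref{near} to $(\Gamma_s,\Gamma')$ with $d=\sup_{(\alpha s,s]}|\delta|\le2\beta$, and Lemma \ref{far}(a) to $(\Gamma',\Gamma_h^n)$. Since $K_2(\Gamma_s)=0$, we obtain
\begin{align*}
|q^\rho(\Gamma_s)|&\lesssim\int_0^{2\rho}\min\{\beta,t/s\}\frac{dt}t\lesssim W(s),\\
|q^\rho(\Gamma')-q^\rho(\Gamma_s)-\delta(s)/2|&\lesssim\eps\alpha^{-\nu}DW(s),\\
|q^\rho(\Gamma_h^n)-q^\rho(\Gamma')|&\lesssim\alpha^{3\eta}DW(s).
\end{align*}
In the last line we also used Lemma \ref{short}(a),(c). Adding the finite element error, we find
\[
|q_h^n-\delta(s)/2|\le(D/50+C_*)W(s).
\]
For $t\in(s,s+\tau]$ we have $\delta(t)=\delta(s)+G(q_h^n)+\vartheta(s)-\vartheta(t)$ and $|\vartheta(s)-\vartheta(t)|\le\min\{2\beta,\tau/s\}\le2W(s)$. By \eqref{onestep},
\[
|\delta(t)|\le\Big(\frac D4+\frac{3D}{50}+3C_*+2\Big)W(s)\le\frac D2W(s)\le DW(t).
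\]
This proves \eqref{ind1} for $n+1$.

\emph{Step 2: the rest of the path.} From now on constants may depend on the load and on the exact path. We find $\gamma>0$ and $D_1\ge D$ such that
\begin{equation}\label{ind2}
|\delta(t)|\le Y(t):=D_1\exp(\gamma t)W(t)\qquad\text{on }(0,s_n]\cap(0,T]
\end{equation}
passes from $n$ to $n+1$ when $t_1<s:=s_n\le T$. The number $\Delta_0$ is chosen last.

The arc $\Gamma_T$ is simple and compact, and $\vartheta$ is Lipschitz on $[t_1/2,T]$. As $\Delta_0\to0$, the function $Y$ tends to zero in $L^1(0,T)$ and uniformly on $[t_1/2,T]$. Hence there is $r_0$, depending only on the exact path, such that for small $\Delta_0$ every angle function which is bounded by $\beta$ on $(0,t_1]$ and is within $Y$ of $\vartheta$ defines a crack in $\G(r_0)$.

Choose a new $\eps\le\eps_1(r_0)$ so small that $\eps$ times the hidden constant in \eqref{nearq} is at most $1/200$. By Lemma \ref{tip}(b) and Definition \ref{regular}, there is $R\le\min\{t_1,r_0\}/100$ such that every $\Gamma_s$ with $t_1\le s\le T$ satisfies (H1) and (H2), with $\eps/2$ in place of $\eps$ and with $k=K_1(\Gamma_s)$. Put $l=\eps R/2$. Now let $\Gamma'$ have angle $\vartheta$ up to $s-l$ and $\vartheta_h$ afterwards. For small $\Delta_0$,
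\[
\int_\rho^R\omega_{\Gamma'}(t)\frac{dt}t\le\frac\eps2+4Y(s)\log\frac{4R}\Delta\le\eps .
\]
We apply Lemma \ref{bias} to $\Gamma_s$, Theorem \ref{near} to $(\Gamma_s,\Gamma')$ with $d=2Y(s)$, and Lemma \ref{far}(b) to $(\Gamma',\Gamma_h^n)$ with $d=\exp(-\gamma l)Y(s)$. They show that $K^\rho(\Gamma_h^n)$ is as close to $K(\Gamma_s)$ as we please when $\Delta_0$ is small. Together with \eqref{feerr}, they give
\[
|q_h^n-\delta(s)/2|\le C_1\rho+\tfrac1{100}Y(s)+C_1\exp(-\gamma l)Y(s)+e_h,
\]
where $C_1$ does not depend on $\gamma$ or $D_1$. Choose $\gamma$ such that $C_1\exp(-\gamma l)\le1/100$. For $t\in(s,s+\tau]\cap(0,T]$ we have $|\vartheta(t)-\vartheta(s)|\le C\tau$. Also $\Delta+e_h\le CW(s)$, and $|q_h^n|\le q_G$ for small $\Delta_0$. So \eqref{onestep} yields
\[
|\delta(t)|\le\Big(\frac14+\frac3{50}\Big)Y(s)+C_2W(s)\le\frac12Y(s)\le Y(t),
\]
provided that $D_1\ge6C_2$. This proves \eqref{ind2} on $(0,T]$, and hence the first estimate in \eqref{est1}. The second follows by integration.

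\emph{Step 3: the case $K_2(\Gamma_0)=0$.} By \eqref{est1}, any two regular paths are limits of the same discrete paths, so they agree on their common interval. Theorem \ref{exist} then shows that $\vartheta$ is Lipschitz on $[-l_0,T]$. Therefore Step 2 can be started at $n=0$, with $t_1=0$, $R\le r_0/100$ and the constant weight $W=\Delta+e_h$. This gives \eqref{est2}.
\end{proof}

\begin{rem}
The argument of Step 3 shows that the regular path is unique. Theorem \ref{main} thus applies on every compact subinterval of its maximal interval of existence. The limit does not depend on the rule $G$, provided that $\beta$ is below the thresholds of the rules being compared, although different rules give different first kinks.
\end{rem}

\begin{rem}
If $K_2(\Gamma_0)=0$ and $\rho=h^{\nu/2}$, the error is $O(\tau+h^{\nu/2})$. The order in $\tau$ of the angle error cannot be improved for a curved path, since $\vartheta_h$ is piecewise constant. We do not claim that the order in $h$ is optimal, because Lemma \ref{fem} makes no use of the tip enrichment. The threshold $\beta_0$ is not explicit. Large initial kinks, radii $\rho$ comparable to $h$, contact of the crack faces and quadrature errors are not covered.
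\end{rem}

\end{document}
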